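# The price of linear predictions and of the lasso penalty in online regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The online shrinkage algorithm OSLOG fixes a weight vector before seeing each input. It was proposed with a regret guarantee whose leading term is $nY^2\ln T$. We determine what algorithms of this form can achieve over $T$ trials in dimension $n$, when $|y_t|\le Y$, $\|x_t\|_\infty\le R$ and the comparators satisfy $\|w\|_1\le P$. For $RP\ge Y$ we find their minimax regret up to absolute constants, for all $n$ and $T$. It is the known bound for unrestricted algorithms with the dimension multiplied by $(RP/Y)^2$. For fixed parameters and $T\to\infty$, the exact leading term is $n(Y+RP)^2\ln T$, and this holds for every pair of dual norms. We then examine two nonlinear predictions built from the exact lasso with a fixed penalty. For $RP\ge2Y$, their worst-case regrets are asymptotic to $(16n-8)Y^2\ln T$ with clipping and to $(4n-2)Y^2\ln T$ with the forward correction.

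**Keywords** Regression · Lasso · Online learning · Lower bounds · Proper learning

## 1 Introduction

Given examples $(x_t,y_t)\in\mathbb R^n\times\mathbb R$ and a parameter $a>0$, the lasso [1] minimises

$$F_T(w)=L_T^w+2a\|w\|_1,\qquad L_T^w=\sum_{t=1}^T(y_t-w'x_t)^2. \tag{1}$$

SLOG [2] approaches this problem by repeatedly solving a reweighted ridge regression. Jamil and Bouchachia [3] turned it into the online algorithm OSLOG by making one such step per trial.

At trial $t$, an online algorithm reads $x_t$, predicts $\gamma_t$ and then reads $y_t$. Its loss is $L_T(\mathrm{Alg})=\sum_t(y_t-\gamma_t)^2$, and its worst-case regret is

$$\mathrm{Reg}_T(\mathrm{Alg})=\sup\Big(\mathbb E L_T(\mathrm{Alg})-\min_{\|w\|_1\le P}L_T^w\Big).$$

The supremum is over sequences with $\|x_t\|_\infty\le R$ and $|y_t|\le Y$. Throughout, $B=RP/Y$.

OSLOG is a *linear predictor*: $\gamma_t=w_{t-1}'x_t$, where $w_{t-1}$ is chosen before $x_t$ is seen. Let $V_T$ be the infimum of $\mathrm{Reg}_T$ over all linear predictors. We allow them to randomise, to know $T,R,P,Y$, and to use weights of any norm. The guarantee stated in [3, Corollary 1] has leading term $nY^2\ln T$, and its tightness is left open there.

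For unrestricted algorithms this leading term is attained by the aggregating algorithm for regression (AAR) [4, 5], whose prediction is nonlinear in $x_t$. To describe the finite-horizon behaviour, define

$$\psi(d,N)=\begin{cases}\sqrt{N\ln(1+d/\sqrt N)},&\sqrt N<d,\\[2pt] d\ln(1+\sqrt N/d),&\sqrt N\ge d.\end{cases}$$

For $B\ge1$, the results of Gerchinovitz and Yu [6] give unrestricted algorithms with regret

$$O\big(Y^2\min\{T,\psi(n,TB^2)\}\big). \tag{2}$$

The lower bounds in [4, 6–8] apply to all algorithms, so they cannot detect a cost of linearity.

The known upper bounds for linear predictors are larger. For $B\ge1$, exponentiated gradient [9] gives $O(Y^2(B\sqrt{T\ln 2n}+B^2\ln2n))$. Exp-concavity gives logarithmic bounds whose coefficient is of order $nB^2Y^2$ [10]; see [11] for small-loss refinements.

The closest lower bounds concern batch learning from $t$ examples over a Euclidean ball. For large $t$, Shamir [12] proved that estimators returning a weight vector have excess risk at least of order $(n+B^2)Y^2/t$. This is the sum of $n$ and $B^2$, whereas the upper bounds contain their product. Vaškevičius and Zhivotovskiy [13] obtained order $n^{3/2}Y^2/t$, with $B$ of order $\sqrt n$, for constrained least squares. To our knowledge, the product has not been shown to be necessary for all linear predictors, either online or in batch.

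Our contributions are:

1. For all $n,T\ge1$ and $B\ge1$, $V_T$ is of order $Y^2\min\{T,\psi(nB^2,TB^2)\}$. This is (2) with $n$ replaced by $nB^2$.
2. For fixed $n,R,P,Y$, we have $V_T\sim n(Y+RP)^2\ln T$. Hence no linear predictor satisfies the guarantee of [3] on all bounded sequences.
3. For fixed $n$, $a$ and $B\ge2$, we find the exact leading regret of the clipped lasso and of the lasso analogue of AAR. The exact lasso is the intended limit when OSLOG is iterated within each trial, as suggested in [3, Remark 2].

Section 2 derives an algorithm and a family of hard distributions. Section 3 uses them to analyse linear predictors. Section 4 studies the lasso on nearly collinear data, and Section 5 concludes.

## 2 Derivation of the algorithm and the hard distributions

Dividing inputs by $R$ and labels by $Y$ divides the regret by $Y^2$. It replaces $P$ by $B$ and $a$ by $a/(RY)$. In this section and in all proofs we therefore take $R=Y=1$ and $P=B$. In this section we also assume $B\ge1$ and put

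$$N=T/B^2 .$$

For an integer $m\ge1$, let $\mathcal G_m$ be the set of averages of $m$ vectors from $\{\pm Be_1,\dots,\pm Be_n\}$, with repetitions allowed. Then $|\mathcal G_m|\le\binom{2n+m}{m}$. This is Maurey's discretisation, also used in [6]. On it we run the multiplicative update of [16] in the excess-loss form of [17]. The combination makes the discretisation error proportional to the algorithm's own loss.

**Algorithm 1**

> Initialise $\pi_0$ as the uniform distribution on $\mathcal G_m$, and set $\eta=1/(8B^2)$.
>
> FOR $t=1,2,\dots$
> 1. Set $w_{t-1}=\sum_v\pi_{t-1}(v)\,v$.
> 2. Read $x_t$ and predict $\gamma_t=w_{t-1}'x_t$.
> 3. Read $y_t$ and set $r_t=y_t-\gamma_t$.
> 4. Set $\pi_t(v)=\pi_{t-1}(v)\big(1+\eta r_t(v'x_t-\gamma_t)\big)$ for all $v\in\mathcal G_m$.
>
> END FOR

**Lemma 1** *The regret of Algorithm 1 is at most $B^2\big(22\ln|\mathcal G_m|+N/(3m)\big)$.*

*Proof* If $\pi_{t-1}$ is a probability distribution, then $|r_t|\le2B$ and $|v'x_t-\gamma_t|\le2B$. The factors in step 4 then lie in $[1/2,3/2]$ and have $\pi_{t-1}$-mean one. So $\pi_t$ is also a probability distribution.

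From $\pi_T(v)\le1$ and the inequality $\ln(1+s)\ge s-s^2$ for $|s|\le1/2$, we get

$$\sum_t r_t(v'x_t-\gamma_t)\le\frac{\ln|\mathcal G_m|}{\eta}+\eta\sum_t r_t^2(v'x_t-\gamma_t)^2. \tag{3}$$

Any $w$ with $\|w\|_1\le B$ is the mean of a distribution on the vectors $\pm Be_i$. Let $v$ be the average of $m$ independent draws from it. Then $v'x_t-\gamma_t$ has mean $D_t=w'x_t-\gamma_t$ and variance at most $B^2/m$. Take expectations in (3) and use $2\eta r_t^2\le1$. Writing $L_T$ for the algorithm's loss, we obtain

$$L_T-L_T^w=\sum_t(2r_tD_t-D_t^2)\le16B^2\ln|\mathcal G_m|+\frac{L_T}{4m}.$$

The choice $w=0$ gives $L_T\le\frac43(T+16B^2\ln|\mathcal G_m|)$. Substituting this on the right proves the lemma. □

For the lower bound, frequent small inputs force the first weight to be of order $B$. Rare large inputs then produce residuals of order $B$, although the labels are bounded by one. Mixing two input scales is an idea from [12, 14]; see also [13]. Here the single large weight amplifies the cost of learning all $n$ coordinates.

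Let $U=\{u\in\mathbb R^n:\|u\|_1\le1/2\}$, $\mathcal Z=\{1\}\times\{\pm1\}^{n-1}$ and $p=1/(4B^2)$. For $u\in U$, define a distribution $Q_u$ by

$$(x,y)=\begin{cases}(e_1/B,\,1)&\text{with probability }1/4,\\ (z,\,0)&\text{with probability }p(1+u'z)/|\mathcal Z|,\text{ for each }z\in\mathcal Z,\\ (0,\,0)&\text{with probability }3/4-p(1+u_1).\end{cases}$$

The last probability is at least $3/8$. Write $\mathcal R_u(w)=\mathbb E_{Q_u}(y-w'x)^2$.

**Lemma 2** *The minimiser $w(u)$ of $\mathcal R_u$ over $\mathbb R^n$ satisfies $\|w(u)\|_1\le B$. Moreover, for every $w\in\mathbb R^n$ there is $\hat u\in U$ such that*

$$\mathcal R_u(w)-\mathcal R_u(w(u))\ge\frac{\|\hat u-u\|_2^2}{5000}\qquad\text{for all }u\in U.$$

*Proof* Write vectors as $v=(v_1,\bar v)$, where $\bar v$ is empty if $n=1$, and put

$$K(v)=\begin{pmatrix}v_1&\bar v'\\ \bar v&v_1I\end{pmatrix}.$$

We have $K(u)v=K(v)u$, and the eigenvalues of $K(v)$ lie within $\|\bar v\|_2$ of $v_1$. For $z$ uniform on $\mathcal Z$, $\mathbb E zz'=I$ and $\mathbb E(u'z)zz'=K(u)$. Hence

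$$\mathcal R_u(B\omega)=\tfrac14\big(1-2\omega_1+\omega'H_u\omega\big),\qquad H_u=I+e_1e_1'+K(u).$$

The eigenvalues of $H_u$ lie in $[1/2,5/2]$. Thus $w(u)=B\omega(u)$, where $H_u\omega(u)=e_1$. Solving this system gives

$$\bar\omega(u)=-\frac{\omega_1(u)\,\bar u}{1+u_1},\qquad \frac1{\omega_1(u)}=2+u_1-\frac{\|\bar u\|_2^2}{1+u_1}.$$

Since $\|\bar u\|_1\le\frac12-|u_1|\le\frac12(1+u_1)$, we obtain $2/5\le\omega_1(u)\le2/3$ and $\|\bar\omega(u)\|_1\le\omega_1(u)/2$. So $\|\omega(u)\|_1\le1$, and the eigenvalues of $K(\omega(u))$ are at least $1/5$.

For $u,v\in U$,

$$H_u\big(\omega(u)-\omega(v)\big)=(H_v-H_u)\,\omega(v)=K(\omega(v))(v-u).$$

Therefore $\|\omega(u)-\omega(v)\|_2\ge\frac2{25}\|u-v\|_2$.

Let $\hat u$ minimise $\|w/B-\omega(v)\|_2$ over $v\in U$. By the triangle inequality,

$$\|w/B-\omega(u)\|_2\ge\tfrac12\|\omega(\hat u)-\omega(u)\|_2\ge\tfrac1{25}\|\hat u-u\|_2 .$$

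The excess risk is at least $\frac18\|w/B-\omega(u)\|_2^2$, which gives the claim. □

The next lemma adds up these estimation errors using the affinity argument of Haussler and Opper [18], which we include.

**Lemma 3** *For every probability distribution $\Pi$ on $U$, we have $V_T\ge B^2\mathcal I(\Pi)/3750$, where*

$$\mathcal I(\Pi)=-\ln\sup_{u\in\operatorname{supp}\Pi}\int e^{-N\|u-v\|_2^2/48}\,\Pi(dv).$$

*Proof* We use $1/2\le1+u'z\le3/2$ and $\mathbb Ezz'=I$. Bounding relative entropy by the $\chi^2$ divergence gives

$$\mathrm{KL}(Q_u\|Q_v)\le2p\|u-v\|_2^2+\tfrac83p^2(u_1-v_1)^2\le3p\|u-v\|_2^2. \tag{4}$$

Let $\rho(u,v)=\sum\sqrt{Q_uQ_v}$ be the affinity. Keeping only the atoms $(z,0)$ gives

$$1-\rho(u,v)=\tfrac12\sum\big(\sqrt{Q_u}-\sqrt{Q_v}\big)^2\ge\tfrac p{12}\|u-v\|_2^2. \tag{5}$$

Draw $u$ from $\Pi$, and then a sequence $S$ from the product distribution $Q_u^T$. We bound the expected regret against $w(u)$, denoted by $\mathcal E$. By conditioning on its internal randomness, we may assume that the predictor is deterministic.

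Let $\hat u_t$ correspond to $w_{t-1}$ as in Lemma 2. Given $u$, the example $(x_t,y_t)$ is independent of $w_{t-1}$. Therefore

$$\mathcal E\ge\frac1{5000}\sum_t\mathbb E\|\hat u_t-u\|_2^2.$$

Let $\hat Q$ be the distribution on sequences whose $t$-th conditional distribution is $Q_{\hat u_t}$. The chain rule and (4) give

$$\mathbb E\ln\frac{Q_u^T(S)}{\hat Q(S)}\le15000\,p\,\mathcal E=\frac{3750}{B^2}\,\mathcal E. \tag{6}$$

Put $Z(S)=\int\sqrt{Q_v^T(S)}\,\Pi(dv)$. The left side of (6) equals

$$-\mathbb E\ln\frac{\hat Q(S)}{\sqrt{Q_u^T(S)}\,Z(S)}\;-\;\mathbb E\ln\frac{Z(S)}{\sqrt{Q_u^T(S)}}.$$

The first ratio has expectation one, so the first term is nonnegative by Jensen's inequality. Given $u$, the second ratio has expectation $\int\rho(u,v)^T\,\Pi(dv)$. By Jensen's inequality, (5) and $pT=N/4$, the second term is at least $\mathcal I(\Pi)$. □

## 3 Analysis of the best guarantee for linear predictors

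**Theorem 1** *There are absolute constants $c_1,c_2>0$ such that, for all $n,T\ge1$ and $B=RP/Y\ge1$,*

$$c_1Y^2\min\{T,\psi(nB^2,TB^2)\}\;\le\;V_T\;\le\;c_2Y^2\min\{T,\psi(nB^2,TB^2)\}.$$

*The lower bound holds already in expectation for independent, identically distributed examples.*

*Proof* Since $\psi(nB^2,TB^2)=B^2\psi(n,N)$, we must show that $V_T/B^2$ is of order $\min\{N,\psi(n,N)\}$. Put

$$\lambda=\ln(1+n/\sqrt N),\qquad m_*=\sqrt{N/\lambda}.$$

*Upper bound.* Predicting zero gives $V_T/B^2\le N$. We also use Lemma 1 and the inequality $\binom ij\le(ei/j)^j$.

If $\sqrt N\ge n$, take $m=\lceil N/n\rceil\le2N/n$. Then $N/m\le n$ and $\ln|\mathcal G_m|\le2n\ln(e(1+N/n^2))$. Both quantities are $O(\psi(n,N))$.

If $\sqrt N<n$, then $\lambda\ge\ln2$ and $\psi(n,N)=\sqrt{N\lambda}$. When $N\le\lambda$, the bound $N$ suffices. Otherwise take $m=\lceil m_*\rceil\le2m_*$. Then $N/m\le\sqrt{N\lambda}$ and

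$$\ln|\mathcal G_m|\le2m_*\ln\big(e(1+2n/m_*)\big)\le2m_*\big(1+\ln(1+2\sqrt\lambda)+\lambda\big)=O(\sqrt{N\lambda}).$$

*Lower bound for $\sqrt N\ge169n$.* Apply Lemma 3 with $\Pi$ uniform on $[-\frac1{2n},\frac1{2n}]^n$. Extending the integral to $\mathbb R^n$ bounds it by $(n\sqrt{48\pi/N})^n$. Thus

$$\mathcal I(\Pi)\ge n\ln\frac{\sqrt N}{13n}\ge\frac n2\ln\frac{\sqrt N}n\ge\frac14\psi(n,N).$$

*Lower bound for $\sqrt N<169n$.* As in lower bounds for convex aggregation [19], we use sparse parameters. For $1\le m\le n$, take $m$ disjoint blocks of $k=\lfloor n/m\rfloor$ coordinates. Independently in each block, choose one of its $2k$ vectors $\pm e_i/(2m)$ uniformly. Let $\Pi$ be the distribution of the sum.

Two distinct choices in a block have squared distance at least $1/(2m^2)$. Put $\tau=N/(96m^2)$ and $s=\max\{e^{-\tau},1/(2k)\}$. The integral in Lemma 3 is a product of $m$ factors, each at most

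$$\frac1{2k}+\Big(1-\frac1{2k}\Big)e^{-\tau}\le\min\Big\{\frac{1+s}2,\;2s-s^2\Big\}\le s^{1/3}.$$

For the last step, use the first expression when $s\ge1/2$ and the second when $s\le1/2$. Hence

$$\mathcal I(\Pi)\ge\frac13\min\Big\{\frac N{96m},\;m\ln2k\Big\}. \tag{7}$$

If $N<1$, the choice $m=1$ gives $\mathcal I(\Pi)\ge N/288$, as required.

If $N\ge1$, take $m=\min\{n,\lceil m_*\rceil\}$. Here $\lambda\ge1/170$, so $m_*\le14\sqrt N\le2366n$ and

$$m_*/2366\le m\le1+m_*\le15\sqrt N.$$

Since $2k\ge\max\{2,n/m\}$, we have $1+n/\sqrt N\le1+15(2k)\le(2k)^5$. Thus $\ln2k\ge\lambda/5$, and $m\ln2k$ is at least a constant times $\sqrt{N\lambda}$. Also $N/m\ge\frac12\min\{N,\sqrt{N\lambda}\}$. So (7) is at least a constant times $\min\{N,\sqrt{N\lambda}\}$.

Finally, $\psi(n,N)=\sqrt{N\lambda}$ for $\sqrt N<n$, and $\psi(n,N)\le\sqrt N\le14\sqrt{N\lambda}$ for $n\le\sqrt N<169n$. Lemma 3 completes the proof. □

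**Remark 1** When $T$ is about $n^2B^2$, every linear predictor has regret $\Omega(nB^2Y^2)$, whereas (2) is $O(nY^2\ln(1+B))$. At this horizon, linearity turns a logarithmic dependence on the radius into a quadratic one.

We next find the leading constant. We use the van Trees inequality [20] in the following form. Let $\theta$ have a continuously differentiable prior density on a compact interval, vanishing at the endpoints and with finite Fisher information $J$. Suppose the data take finitely many values, with probabilities that are positive and smooth in $\theta$, and have Fisher information at most $I$. Then every estimator satisfies $\mathbb E(\hat\theta-\theta)^2\ge1/(I+J)$.

**Theorem 2** *Fix $n\ge1$ and $R,P,Y>0$. Then*

$$\lim_{T\to\infty}\frac{V_T}{\ln T}=n(Y+RP)^2 .$$

*The same holds under the constraints $\|x_t\|\le R$ and $\|w\|_*\le P$, for any norm on $\mathbb R^n$ and its dual.*

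*Proof* *Upper bound.* This direction is a standard application of weighted averaging [21]. Let $B_T=B(1+T^{-1/2})$ and $\eta=1/(2(1+B_T)^2)$. Take the uniform prior on $\{\|v\|_*\le B_T\}$, reweight it by $e^{-\eta L_{t-1}^v}$, and let $w_{t-1}$ be the mean of the resulting distribution. The function $e^{-\eta r^2}$ is concave for $|r|\le1+B_T$, so Jensen's inequality and telescoping give

$$L_T\le-\eta^{-1}\ln\mathbb E_{v\sim\text{prior}}\,e^{-\eta L_T^v}.$$

For a comparator $w$, restrict the expectation to the ball of radius $BT^{-1/2}$ around $w$. This ball has prior mass $(1+\sqrt T)^{-n}$. By symmetry, the average of $L_T^v$ over it is at most $L_T^w+B^2$. Another application of Jensen's inequality gives

$$L_T-L_T^w\le B^2+2n(1+B_T)^2\ln(1+\sqrt T)=n(1+B)^2\ln T+O(1).$$

*Lower bound.* Fix $0<\beta<B$ and a vector $w^\circ$ with $\beta<\|w^\circ\|_*<B$. The set $\{v:\|v\|<1,\ v'w^\circ>\beta\}$ is open and nonempty, so it contains a basis $v_1,\dots,v_n$. Use $\theta_i=v_i'w$ as coordinates for $w$. On a small box in these coordinates around $w^\circ$,

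$$\beta<\theta_i\le\|w\|_*\le B\qquad\text{for all }i.$$

Put a product prior on this box whose factors satisfy the van Trees conditions, with Fisher information at most $J$.

Fix $0<\varepsilon<\min\{1,1/B\}$ and define a decreasing function $p$ on $[\beta,B]$ by

$$\frac{p(s)}{1-p(s)}=\frac{\varepsilon(1-\varepsilon s)}{1+s}.$$

Given $\theta$, generate independent examples as follows. Choose $i$ uniformly. Output $(v_i,-1)$ with probability $p(\theta_i)$, and $(\varepsilon v_i,1)$ otherwise.

The risk of a weight vector with coordinates $\hat\theta$ is

$$\frac1n\sum_i\Big[p(\theta_i)(1+\hat\theta_i)^2+(1-p(\theta_i))(1-\varepsilon\hat\theta_i)^2\Big].$$

By the definition of $p$, it is minimised at $\hat\theta=\theta$. The excess risk is therefore at least $\frac{p(B)}n\sum_i(\hat\theta_i-\theta_i)^2$.

The Fisher information of one example about $\theta_i$ is

$$\frac{p(\theta_i)(1-p(\theta_i))}n\Big(\frac1{1+\theta_i}+\frac\varepsilon{1-\varepsilon\theta_i}\Big)^2\le\frac{p(\beta)\kappa^2}n,\qquad\kappa=\frac1{1+\beta}+\frac\varepsilon{1-\varepsilon B}.$$

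Apply the van Trees inequality to each coordinate, conditionally on the others. Any weight vector computed from $t$ examples then has expected excess risk at least

$$\frac{n\,p(B)}{t\,p(\beta)\kappa^2+nJ}. \tag{8}$$

Summing over $t<T$ gives $\liminf V_T/\ln T\ge np(B)/(p(\beta)\kappa^2)$. As $\varepsilon\to0$, this tends to $n(1+\beta)^3/(1+B)$. Now let $\beta\to B$. □

For comparators with $C\le\|w\|_1\le P$, the guarantee stated in [3] is

$$L_T\le L_T^w+\frac{aP^2}C+nY^2\ln\frac{32Y^2(a+CTR^2)}{a^2C\pi}. \tag{9}$$

**Corollary 1** *Fix $n$, positive $a,R,Y$, and $0<C<P$. For all sufficiently large $T$, no linear predictor satisfies (9) for all sequences with $\|x_t\|_\infty\le R$, $|y_t|\le Y$ and all $w$ with $C\le\|w\|_1\le P$.*

*Proof* In the proof of Theorem 2, take $\beta\ge RC/Y$. All comparators used there then have norm between $C$ and $P$ in the original units. They force regret $(n(Y+RP)^2-o(1))\ln T$, whereas (9) allows only $nY^2\ln T+O(1)$. □

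The derivation in [3] uses concavity of $e^{-\eta(y-w'x)^2}$ at $\eta=1/(8Y^2)$. That requires $|y-w'x|\le2Y$ throughout the support of the prior, which bounded labels do not ensure.

**Remark 2** Inequality (8) is also a batch lower bound. For fixed $n,R,P,Y$ and $t\to\infty$, every estimator returning a weight vector has worst-case excess risk at least $(1-o(1))\,n(Y+RP)^2/t$. For the Euclidean norm with $B=\sqrt n$, this is of order $n^2Y^2/t$. In this large-sample regime it improves the order $nY^2/t$ of [12] and the order $n^{3/2}Y^2/t$ shown in [13] for least squares.

## 4 A worst-case study of multicollinearity

We now replace OSLOG by the exact lasso. Let $M_t=\sum_{s\le t}x_sx_s'$ and $b_t=\sum_{s\le t}y_sx_s$. A fixed point of the OSLOG update with nonzero coordinates satisfies $b_t-M_tw=a\operatorname{sign}(w)$, and hence minimises $F_t$ in (1). Let $w_t$ be any minimiser of $F_t$, and write $F_t^*=F_t(w_t)$.

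The linear prediction $w_{t-1}'x_t$ can have quadratic regret. Take $n=R=Y=1$ and $T\ge2a+1$. After $T-1$ copies of the example $(2a/(T-1),1)$, the weight is $(T-1)/(4a)$. The example $(1,0)$ then costs $(T-1)^2/(16a^2)$, while the comparator zero has total loss less than $T$.

There are two standard nonlinear remedies.

- The **clipped lasso** (CL) predicts the point of $[-Y,Y]$ nearest to $w_{t-1}'x_t$.
- The **forward lasso** (FL) predicts $\tilde w_t'x_t$, where $\tilde w_t$ minimises $F_{t-1}(w)+(w'x_t)^2$.

With a ridge penalty, the first has regret at most $4nY^2\ln T+O(1)$ [15]. The second is then AAR, with regret at most $nY^2\ln T+O(1)$ [4, 5]. Theorem 3 of [3] suggests that $L_1$ shrinkage improves on AAR. For the exact lasso, both leading coefficients are instead multiplied by $4-2/n$.

**Theorem 3** *Fix $n\ge1$, $a,R,Y>0$ and $P\ge2Y/R$. For any choice of minimisers, as $T\to\infty$,*

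$$\mathrm{Reg}_T(\mathrm{CL})=(16n-8+o(1))\,Y^2\ln T,\qquad \mathrm{Reg}_T(\mathrm{FL})=(4n-2+o(1))\,Y^2\ln T .$$

*Proof* For either algorithm put

$$\delta_t=(y_t-\gamma_t)^2-(F_t^*-F_{t-1}^*).$$

Then $\sum_t\delta_t=L_T-F_T^*$. The regret on a sequence is at most $\sum_t\delta_t+2aB$. If $\|w_T\|_1\le B$, it is at least $\sum_t\delta_t$.

*Upper bound.* As in the analysis of follow-the-leader in [10], we add a small ridge term in the proof only. Let

$$\alpha=a^2/T^3,\qquad A_t=\alpha I+M_t,\qquad h_t=x_t'A_t^{-1}x_t .$$

Comparison with $w=0$ shows that every $w_t$ and $\tilde w_t$ has $L_1$ norm at most $T/(2a)$. The difference $\Delta$ of any two of them therefore satisfies $\alpha\|\Delta\|_2^2\le1/T$. We also use the following fact: if a function is $w'Mw$ plus a convex function, moving by $\Delta$ from a minimiser increases it by at least $\Delta'M\Delta$.

For CL, put $r=y_t-w_{t-1}'x_t$ and $\Delta=w_t-w_{t-1}$. Then

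$$F_t^*-F_{t-1}^*\ge\Delta'A_{t-1}\Delta+(r-\Delta'x_t)^2-\tfrac1T\ge r^2(1-h_t)-\tfrac1T,$$

where the last step minimises over $\Delta$. Since $(y_t-\gamma_t)^2\le\min\{r^2,4\}$, we get $\delta_t\le4h_t+1/T$.

For FL, put $\Delta=w_t-\tilde w_t$. Then

$$F_t^*\ge F_{t-1}^*+\gamma_t^2+\Delta'M_t\Delta-2y_t(\gamma_t+\Delta'x_t)+y_t^2 .$$

Hence $\delta_t\le2y_t\Delta'x_t-\Delta'A_t\Delta+1/T\le h_t+1/T$.

While $\|b_t\|_\infty<a$, all the minimisers are zero and $\delta_t=0$. Let $t_0$ be the first trial with $\|b_{t_0}\|_\infty\ge a$; if there is none, we are done. By Cauchy–Schwarz, some diagonal entry of $M_{t_0}$ is at least $a^2/T$. Thus $\det A_{t_0}\ge\alpha^{n-1}a^2/T$.

We also have $\det A_T\le(\alpha+T)^n$, $h_{t_0}\le1$ and $h_t\le\ln(\det A_t/\det A_{t-1})$. Consequently

$$\sum_{t\ge t_0}h_t\le1+\ln\frac{T(\alpha+T)^n}{\alpha^{n-1}a^2}=(4n-2)\ln T+O(1).$$

Both upper bounds follow.

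*Lower bound.* We use almost identical features. The $L_1$ penalty is linear on the nonnegative orthant, so it does not resist moving weight from one feature to another.

**Step 1: coordinates and parameters.** Let $\mathbf 1$ be the all-ones vector and $d_1,\dots,d_{n-1}$ an orthonormal basis of $\mathbf 1^\perp$. Set $d_n=0$. Use the coordinates $\theta_0=\mathbf 1'w$ and $\theta_j=d_j'w$ for $1\le j<n$, and express inputs in the basis $\mathbf 1,d_1,\dots,d_{n-1}$. We have $\|w\|_1\ge|\theta_0|$, and

$$\sum_{j\ge1}|\theta_j|\le\theta_0/n\quad\Longrightarrow\quad w\ge0\ \text{ and }\ \|w\|_1=\theta_0. \tag{10}$$

Fix $\beta\in(2n,3n]$ and an integer $\ell\ge3n$. Put

$$\sigma=\frac{2n}{2n+\beta^2/\ell},\qquad g_0=\frac{\sigma(\beta-2n)}n\in(0,1).$$

Let $k=\lfloor T/\ln^2T\rfloor$ and $q=1+1/k$, and define

$$\mu=\frac{2n+\beta^2/\ell}{q^2-1},\qquad\nu=\frac2{q^4-1},\qquad g=\frac{\beta-2n}{\mu(q-1)}.$$

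Both $\mu$ and $\nu$ are of order $k$, and $g=g_0+O(1/k)$. From now on $T$ is large, and implicit constants may depend on $n,a,\beta,\ell$.

Say that the data are *in state $s$* if, in the new coordinates,

$$M=\operatorname{diag}(\mu s^2,\nu s^4,\dots,\nu s^4),\qquad b=(a+g\mu s,0,\dots,0).$$

A *stage* at scale $s\le1/2$ consists of the $2n$ examples

$$(s\mathbf 1\pm s^2d_j,\,-1),\qquad j=1,\dots,n,$$

followed by $\ell$ copies of $((\beta s/\ell)\mathbf 1,\,1)$. All these inputs lie in $[-1,1]^n$. The cross terms cancel in pairs, and the definitions of $\mu,\nu,g$ show that a stage takes state $s$ to state $qs$.

**Step 2: the weights during a stage.** Temporarily replace the penalty by $2a\theta_0$. The objective becomes a strictly convex quadratic, whose minimiser in state $s$ is $(g/s,0,\dots,0)$.

Suppose an example $(x,y)$ is added. Let $\gamma$ be the prediction of the current minimiser, $M_+$ the updated Gram matrix, and $h=x'M_+^{-1}x$. The usual least squares identities hold:

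- the minimiser moves by $M_+^{-1}x(y-\gamma)$;
- the minimum increases by $(y-\gamma)^2(1-h)$;
- the forward prediction, which corresponds to using the label zero, is $(1-h)\gamma$.

Rescale the weights to $(s\theta_0,s^2\theta_1,\dots,s^2\theta_{n-1})$. In these coordinates the stage does not depend on $s$. It starts from the Gram matrix $\operatorname{diag}(\mu,\nu,\dots,\nu)$ and the minimiser $(g,0,\dots,0)$. It has $2n+\ell$ inputs, each of Euclidean norm at most $\sqrt2$.

Each update thus moves the minimiser by $O(1/k)$. So every ordinary and forward minimiser in the stage is within $C_1/k$ of $(g,0,\dots,0)$ in each coordinate, with $C_1>0$ independent of $s$ and $k$. The hypothesis of (10) therefore holds for all of them whenever

$$s\ge s_0:=\frac{2n^2C_1}{g_0k}.$$

The modified objective never exceeds the true one, and by (10) the two agree at its minimiser. Hence, for $s\ge s_0$, these are the unique minimisers of the true objectives, with the same minimum values.

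**Step 3: the regret of a stage.** Every $\gamma$ in the stage lies in $[0,1]$, so no clipping occurs. The identities above give

$$\delta_t=(y-\gamma)^2h\quad\text{for CL},\qquad\delta_t=\big(1-(1-h)\gamma^2\big)h\quad\text{for FL}.$$

Both are nonnegative. On the first $2n$ examples, $y=-1$ and $\gamma=g_0+O(1/k)$. Their values of $h$ sum to

$$(1+O(1/k))\Big(\frac{2n}\mu+\frac{2(n-1)}\nu\Big)=\frac{2\sigma+4n-4+O(1/k)}k .$$

Each stage therefore contributes at least $\big(\chi(2\sigma+4n-4)-O(1/k)\big)/k$ to $\sum_t\delta_t$. Here $\chi=(1+g_0)^2$ for CL and $\chi=1-g_0^2$ for FL.

**Step 4: reaching state $s_0$.** Put $b_*=a+g\mu s_0$ and $M_*=\mu s_0^2$, which are of orders $1$ and $1/k$. Let

$$k_0=\lceil b_*^2/M_*\rceil,\qquad\xi=b_*/k_0,\qquad\zeta=\sqrt{(M_*-k_0\xi^2)/2}.$$

First present each of the inputs $\zeta\mathbf 1$ and $\sqrt{\nu/2}\,s_0^2d_j$, for $j<n$, twice in succession, with labels $1$ and $-1$. These inputs tend to zero as $T$ grows. So $\|b_t\|_\infty<a$ in the original coordinates, and $\delta_t=0$.

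Next present $k_0=O(k)$ copies of $(\xi\mathbf 1,1)$. This reaches state $s_0$. After $i\ge1$ copies, the inequality $\|w\|_1\ge|\theta_0|$ shows that the lasso solution has

$$\theta_0=\frac{(i\xi-a)_+}{2\zeta^2+i\xi^2},\qquad\theta_j=0\quad(j\ge1).$$

Its prediction $\xi\theta_0$ lies in $[0,1]$, and the forward prediction lies between $0$ and $\xi\theta_0$. On the first copy both predictions are zero. So on each copy both algorithms lose at least $(y_t-w_{t-1}'x_t)^2$. This is at least $F_t^*-F_{t-1}^*$, and hence $\delta_t\ge0$.

**Step 5: summation.** Starting from state $s_0$, run stages until the scale exceeds $1/2$. There are $(1+o(1))k\ln k$ stages, so the total length is $O(k\ln k)=o(T)$. Fill the remaining trials with $(0,0)$. The final lasso solution has $L_1$ norm $g/s<2\le B$. Since $\ln k\sim\ln T$,

$$\liminf_{T\to\infty}\frac{\mathrm{Reg}_T}{\ln T}\ge\chi\,(2\sigma+4n-4).$$

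For CL take $\beta=3n$ and let $\ell\to\infty$, so that $\sigma\to1$ and $\chi\to4$. For FL let $\ell\to\infty$ and $\beta\downarrow2n$, so that $\sigma\to1$ and $\chi\to1$. □

## 5 Conclusion

We determined how far the guarantee of an algorithm of OSLOG's form can be taken on bounded data. If the weights are fixed before the input is seen, the best leading term is $n(Y+RP)^2\ln T$. For $RP\ge Y$, the best rate at every horizon is the unrestricted bound (2) in dimension $n(RP/Y)^2$. Clipping or the forward correction gives the exact lasso logarithmic regret with a leading coefficient bounded independently of $P$. For a fixed penalty and $RP\ge2Y$, neither attains the coefficient of AAR.

Algorithm 1 can require exponential time. We leave open whether the rate in Theorem 1 is attainable in polynomial time in every regime.
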